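# The critical speed for circumnavigating a dynamic planar shape with a dense, evenly spaced ring of agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast single-integrator agents must be to circle a deforming planar target as a dense, evenly spaced ring. The target is any compact set whose convex hull has bounded perimeter and which moves with speed at most $\varepsilon$ in the Hausdorff distance. The agents must follow the hull at a given standoff, to any prescribed tolerance, and never reverse. The critical speed is $3.636\ldots\,\varepsilon$. Above it, a large enough team started on a large regular polygon succeeds with a local law that uses only the distance to the target and the relative positions of two neighbours. Below it, a smooth convex target defeats every team at some tolerance, even if its whole motion is known in advance. If reversing is allowed, the critical speed for keeping the formation is $2.013\ldots\,\varepsilon$. We also find the critical speed for following a smooth nonconvex boundary, when the agents start on it and measure signed distance. It depends on the geometry only through the bound on total absolute curvature.

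## I. INTRODUCTION

A ring of unmanned vehicles around an oil spill or an algal bloom can sample all of its fronts at once. The ring is useful only while it stays close to the target and evenly spread. Before choosing a controller, one therefore needs to know whether the vehicles are fast enough.

Fonseca, Wei, Johansson and Johansen [1] model the target as a circle with drifting centre and radius. One agent measures its distances to the centre and to the boundary, and the errors are bounded under a persistent excitation hypothesis. They leave two tasks open: to drop the circle model, and to use the distance to the boundary alone. Their sequel [2] treats the second task for circles.

Earlier work covers moving point targets [3], [4], slowly varying boundaries [5], and perimeters planned in advance [6]. The closest work on fast deformations is by Matveev and Magerkin [7], [8]. Their robots are driven by acceleration, and each knows its nearest point on a smooth, unpredictably deforming curve. They give necessary conditions for tracking and a decentralised law that works under slightly stronger conditions. Even spacing is obtained there for a steady curve. We know of no earlier result that determines the speed needed to keep even spacing during the deformation.

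We find this speed exactly for dense rings, where the team may grow as the tolerance shrinks. If the ring follows the convex hull of the target and never reverses, the critical ratio of agent speed to target speed is a universal constant, about $3.636$. The target may be disconnected or fractal, and may split and merge. Apart from its speed bound, we assume only a bound on the perimeter of its hull and a known disc containing it at the start.

The threshold does not depend on the information available. Agents with one scalar range sensor and a view of two neighbours have the same critical speed as a central planner who knows the future. Their law needs no estimator, excitation, communication or global position. It therefore settles both tasks of [1] for large teams following the hull. A variant follows a smooth nonconvex boundary itself, again at any speed above the critical one.

Several ingredients are borrowed. Teams are modelled as elastic contours in [9], and an inflation term is added to such contours in [10]. Convexity of evolving robot polygons is studied in [11], and sign-type consensus against bounded drift in [12]. The tangential velocity that keeps a moving curve uniformly parametrised is standard in interface computations [13]. The chord estimate in Lemma 1 is classical [14].

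Section II collects the geometry, and Section III states the problem. Section IV gives the protocol and proves the matching bounds. Section V contains examples, and Section VI concludes.

**Notations.** $\|\cdot\|$ is the Euclidean norm, $B$ is the closed unit disc, and $d_H$ is the Hausdorff distance. Agent indices are taken modulo $n$. We write

$$E=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad S(x)=\min\{1,\max\{0,x\}\}.$$

## II. PRELIMINARIES

We use the following standard facts on planar convex sets [15]. Perimeter is monotone under inclusion, and $\operatorname{per}(C+rB)=\operatorname{per}C+2\pi r$. Taking convex hulls does not increase $d_H$. The nearest-point map onto a convex set is nonexpansive.

For a closed polygon $p_1,\dots,p_n$ with nonzero edges, put

$$\ell_i=\|p_{i+1}-p_i\|,\qquad \psi_i=\frac{p_{i+1}-p_i}{\ell_i},\qquad \nu_i=E\psi_i,\qquad P=\sum_i\ell_i .$$

Let $\alpha_i\in(-\pi,\pi]$ be the counterclockwise angle from $\psi_{i-1}$ to $\psi_i$. Choose the headings $\theta_i$, $i\in\mathbb Z$, of the vectors $\psi_i$ so that $\theta_i-\theta_{i-1}=\alpha_i$.

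If all $\alpha_i\in(0,\pi)$ and $\sum_i\alpha_i=2\pi$, the polygon is convex with outward normals $\nu_i$. If the polygon is inscribed, in order, in a closed $C^2$ curve of curvature $\kappa$, then $\sum_i|\alpha_i|\le\int|\kappa|$ by Milnor's theorem [16]. Integrals along curves are with respect to arclength.

If the vertices move with velocities $u_i=a_i\psi_i+b_i\nu_i$, differentiation gives

$$\dot\ell_i=a_{i+1}-a_i+e_{i+1},\qquad \ell_i\dot\theta_i=b_i-b'_{i+1},\tag{1}$$

where

$$e_i=b_i\sin\alpha_i-a_i(1-\cos\alpha_i),\qquad b_i'=\langle\nu_{i-1},u_i\rangle=b_i\cos\alpha_i-a_i\sin\alpha_i .\tag{2}$$

Note that $|b_i'-b_i|\le\|u_i\||\alpha_i|$. For $0\le m\le n$, the share of the perimeter between $p_j$ and $p_{j+m}$ is

$$X_{j,m}=(\ell_j+\dots+\ell_{j+m-1})/P .$$

For $\Theta\ge2\pi$, define

$$\Lambda(\Theta)=\max_{0\le\beta\le\pi/2}F(\beta),\qquad F(\beta)=\frac{\Theta-2\beta(1-\cos\beta)}{1+\cos\beta}.\tag{3}$$

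The function $\Lambda$ is increasing and 1-Lipschitz. For $\beta>0$, the derivative $F'(\beta)$ has the sign of $\Theta/2-2\beta-\sin\beta$. Hence $\Lambda(\Theta)=\Theta-\pi$ for $\Theta\ge2\pi+2$. For $\Theta=2\pi$ the maximiser solves $2\beta+\sin\beta=\pi$, which gives $\beta\approx1.1206$ and $\Lambda(2\pi)\approx3.496$.

**Lemma 1.** *Consider a closed polygon with $\sum_i|\alpha_i|\le\Theta$, and let $0<m<n$. Put $X=X_{j,m}$, $\Theta_1=\sum_{i=j+1}^{j+m}|\alpha_i|$ and $\Theta_2=\sum_{i=j+m+1}^{j+n}|\alpha_i|$. Then*

$$(1-X)\Theta_1+X\Theta_2\le\Lambda(\Theta).$$

*Proof.* By symmetry assume $X\le1/2$, and define $\beta\in[0,\pi/2]$ by $\cos\beta=X/(1-X)$. We claim that $\Theta_2\ge2\beta$. This is clear if $\Theta_2\ge\pi$.

Otherwise, the edges from $p_{j+m}$ to $p_{j+n}$ all make an angle at most $\Theta_2/2$ with one direction. The chord of this chain is then at least $(1-X)P\cos(\Theta_2/2)$. It is also at most $XP$, the length of the other chain, which proves the claim. Therefore

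$$(1-X)\Theta_1+X\Theta_2\le(1-X)\Theta-(1-2X)\,2\beta=F(\beta).\qquad\blacksquare$$

## III. PROBLEM STATEMENT

There are $n\ge3$ agents in the plane, with

$$\dot p_i=u_i,\qquad\|u_i\|\le v.\tag{4}$$

They must follow a closed curve $\Gamma(t)$, the *orbit*, determined by a target $K(t)$ of speed at most $\varepsilon>0$. We consider two missions.

**Hull mission** (parameters $L,d>0$). The target is any nonempty compact set with $d_H(K(t),K(t'))\le\varepsilon|t-t'|$ whose convex hull $C(t)$ has perimeter at most $L$. The orbit is $\Gamma(t)=\partial(C(t)+dB)$. Agent $i$ measures $D_i=\operatorname{dist}(p_i,K(t))$, which can be much larger than its distance to the hull. For this mission we set $\Theta=2\pi$.

**Boundary mission** (parameters $L,\rho>0$ and $\Theta\ge2\pi$). The orbit is $\Gamma(t)=\partial K(t)$, a $C^2$ Jordan curve of length at most $L$ with $\int|\kappa|\le\Theta$. Its reach is at least $\rho$, meaning that points at distance less than $\rho$ have a unique nearest point on it. The signed distance $D(x,t)$, positive outside, is $\varepsilon$-Lipschitz in $t$. Agent $i$ measures $D_i=D(p_i,t)$.

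Let $\gamma(\cdot,t):\mathbb R/\mathbb Z\to\Gamma(t)$ be a counterclockwise parametrisation of constant speed. Fix a minimum forward speed $\sigma\in[-\infty,\infty)$.

**Definition 1** ($\delta$-circumnavigation). The team achieves *$\delta$-circumnavigation* if the following conditions hold from some time on.

- (C1) The ring is dense: $\|p_{i+1}-p_i\|\le\delta$ for all $i$.
- (C2) It is evenly spread along the orbit: for some $\varphi(t)$, we have $\|p_i-\gamma(\varphi(t)+i/n,t)\|\le\delta$ for all $i$.
- (C3) Each $p_i$ has a unique nearest point on $\Gamma(t)$, and $\langle u_i,\tau_i\rangle\ge\sigma$ for almost every $t$. Here $\tau_i$ is the counterclockwise unit tangent at that point.

**Remark 1.** The case $\sigma=0$ expresses the counterclockwise motion and equal spacing required in [1]. The case $\sigma=-\infty$ asks only that the formation be kept. A disc with centre $c$ and radius $r$ satisfies the target speed bound when $\|\dot c\|+|\dot r|\le\varepsilon$.

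**Problem 1.** Fix $\varepsilon$, $\sigma$ and $\Theta$. Call $v$ *sufficient* if, for all values of the other mission parameters and every $\delta>0$, some team size and control law achieve $\delta$-circumnavigation of every admissible target. The initial deployment may depend on $K(0)$. Find the infimum of the sufficient speeds, and a local law that works at every speed above it.

## IV. MAIN RESULTS

Write $\Lambda=\Lambda(\Theta)$. We show that, for both missions, the answer to Problem 1 is

$$v^*=\sqrt{\varepsilon^2+(\bar\sigma+\Lambda\varepsilon)^2},\qquad\bar\sigma=\max\{\sigma,-\Lambda\varepsilon/2\}.\tag{5}$$

The reason is that a deformation can lengthen one arc of the orbit while it shortens the rest. To preserve the spacing, the agent at the rear of that arc must outrun the agent at its front. The largest speed difference that can be forced is $\Lambda\varepsilon$.

We first design the protocol. Given $v>v^*$, choose $\mu>0$ so small that the constants

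$$w=\varepsilon+3\mu,\qquad W=\varepsilon+5\mu,\qquad a^-=\bar\sigma+\mu,\qquad a^+=\bar\sigma+3\mu+\Lambda W\tag{6}$$

satisfy $W^2+(a^+)^2\le v^2$. Then $|a^-|<a^+$ and $\xi:=\mu/v<1/5$. Fix an accuracy parameter $0<\eta\le\xi^2/36$.

Agent $i$ applies

$$u_i=a_i\psi_i+b_iE\psi_i,\qquad a_i=a^+-(a^+-a^-)\,S\!\left(\frac n\eta\Big(\frac{\ell_{i-1}}{\ell_i}-1\Big)\right).\tag{7}$$

It thus pursues its successor at speed $a^+$, and slows down only if the gap behind exceeds the gap ahead. The bound $\|u_i\|\le v$ holds whenever $|b_i|\le W$.

In the hull mission the normal speed is

$$b_i=w-v\alpha_i-2w\,S(n^3\alpha_i)\,S\!\left(\frac{D_i-r}{\eta r}-1\right),\qquad r(t)=\max\Big\{d,\;r_0-\frac{\mu t}2\Big\},\tag{8}$$

with $r_0$ chosen below. An agent moves outward unless it is both too far from the target and at a convex corner of the ring. This lets the ring span the bays of the target without computing its hull. The schedule $r(t)$ serves only for the approach. From time $T=2(r_0-d)/\mu$ on, the law is a static, time-invariant feedback.

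To control the spacing, we will keep the inequalities

$$X_{j,m}<g(m):=\frac mn+\eta\,\frac{m(n-m)}{n^2}\qquad\text{for all $j$ and }0<m<n.\tag{9}$$

**Lemma 2.** *Suppose that, at some instant, (9) holds with $\le$ in place of $<$.*

1. *Then $|X_{j,m}-m/n|\le\eta/4$ and $|n\ell_i/P-1|\le\eta$.*
2. *Suppose also that the agents apply (7), that $|\alpha_i|\le\xi$ and $|b_i|\le\varepsilon+4\mu$ for all $i$, and that $\sum_i|\alpha_i|\le\Theta+\xi$. If $X_{j,m}=g(m)$ with $0<m<n$, then $\dot X_{j,m}<0$.*

*Proof.* Applying the hypothesis to a chain and to its complement gives $|X_{j,m}-m/n|\le\eta m(n-m)/n^2$. This proves the first claim.

Now let $X:=X_{j,m}=g(m)$ and $k=j+m$. The weak inequalities also hold for chains of $0$ and $n$ edges. Removing or adding one edge at either end of our chain therefore gives

$$\min\{\ell_j,\ell_{k-1}\}\ge P\,(g(m)-g(m-1)),\qquad\max\{\ell_{j-1},\ell_k\}\le P\,(g(m+1)-g(m)).$$

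The first right-hand side exceeds the second by $2\eta P/n^2$. Hence $\ell_j>\ell_{j-1}$ and $\ell_{k-1}-\ell_k\ge\eta\ell_k/n$. By (7), $a_j=a^+$ and $a_k=a^-$.

By (2), $|e_i|\le(\varepsilon+4\mu+v\xi/2)|\alpha_i|\le W|\alpha_i|$. Using (1) and Lemma 1,

$$P\dot X=a_k-a_j+(1-X)\sum_{i=j+1}^{k}e_i-X\sum_{i=k+1}^{j+n}e_i\le a^--a^++W(\Lambda+\xi)\le-\mu.\qquad\blacksquare$$

**Theorem 1** (Hull mission). *Let $v>v^*$, and suppose that $K(0)$ lies in a disc of radius $R$. Take*

$$n\ge\frac2\eta\Big(\frac Ld+7\Big),\qquad r_0=\max\{d,\,2R/\eta\}.\tag{10}$$

*Start the agents, in counterclockwise order, on a regular polygon of circumradius $(1+\eta)r_0$ concentric with that disc. Then, for every admissible target, the solution under (7) and (8) exists for all $t\ge0$, satisfies $\|u_i\|\le v$, and has the following properties.*

- *(a) The ring is always a convex polygon with distinct vertices. It contains $C(t)+r(t)B$, lies in $C(t)+(1+3\eta)r(t)B$, and satisfies $|n\ell_i/P-1|\le\eta$.*
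- *(b) From time $T$ on, (C1)–(C3) hold with $\delta=\eta(L+24d)$.*
- *(c) Suppose $\omega:=\bar\sigma+(\Lambda-5\pi/8)\varepsilon>0$, as is the case when $\sigma\ge0$. Then each agent winds counterclockwise around any continuously moving point of $C(t)$, at a long-run rate of at least $\omega/(L+7d)$ laps per unit time.*

*Proof.* Let $\bar p$ be the mean position of the agents. We show that (9) and the following inequalities hold at all times, for every $i$:

$$\alpha_i>0,\tag{11}$$

$$\langle\nu_i,p_i-y\rangle>r\quad\text{for all }y\in C(t),\tag{12}$$

$$\operatorname{dist}(p_i,C(t))+\frac{\|p_i-\bar p\|^2}{n^2r}<(1+3\eta)r.\tag{13}$$

Part 1 draws consequences from these inequalities. Parts 2 to 4 show that none of them can be the first to fail, which gives (a). Parts 5 and 6 prove (b) and (c).

**1) Preliminary bounds.** At $t=0$, (9) and (11) are clear. Inequalities (12) and (13) follow from $R\le\eta r_0/2$ and $n\ge14/\eta$. Let $[0,t_1)$ be the maximal interval on which the solution exists and all four hold.

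On this interval, let $y_i$ be the point of $C(t)$ nearest to $p_i$, and put $N_i=(p_i-y_i)/\|p_i-y_i\|$. For $\nu\in\{\nu_{i-1},\nu_i\}$, (12) and (13) give $\langle\nu,N_i\rangle\ge1/(1+3\eta)$. The angle between $\nu$ and $N_i$ is therefore at most $\sqrt{6\eta+9\eta^2}\le3\sqrt\eta\le\xi/2$. Thus

$$\|\nu_i-N_i\|\le\xi/2,\qquad\alpha_i\le\xi,\qquad|b_i|\le\varepsilon+4\mu,\qquad\|u_i\|\le v.\tag{14}$$

The sum $\sum_i\alpha_i$ is continuous and is a multiple of $2\pi$, so it equals $2\pi$. The polygon is therefore convex, and it lies between $C+rB$ and $C+(1+3\eta)rB$. Comparing perimeters and using (10) and Lemma 2, we get

$$2\pi r\le P\le L+7r\le\frac{\eta nr}2,\qquad\frac{6r}n\le\ell_i\le\frac{2\eta r}3,\qquad\|p_i-\bar p\|\le\frac{\eta nr}4.\tag{15}$$

The feedback is continuous in time and locally Lipschitz in the positions wherever all $\ell_i>0$ and $|\alpha_i|<\pi$. Suppose $t_1<\infty$. Then the solution extends beyond $t_1$. At $t_1$ the bounds (14) and (15) hold, as do the weak forms of (9) and (11)–(13). We reach a contradiction by showing that these four are still strict.

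**2) Spacing and convexity.** Equality in (9) at $t_1$ would require $\dot X_{j,m}(t_1)\ge0$, which Lemma 2 excludes.

By (8), every agent satisfies $b_i\le w$ and $b_i'\le b_i+v\alpha_i\le w$. Both $b_i$ and $b_i'$ are also at least $w-(2v+2wn^3)\alpha_i$. By (1),

$$\dot\alpha_i=\frac{b_i-b'_{i+1}}{\ell_i}+\frac{b_i'-b_{i-1}}{\ell_{i-1}}\ge-(2v+2wn^3)\Big(\frac1{\ell_i}+\frac1{\ell_{i-1}}\Big)\alpha_i.$$

Grönwall's inequality and (15) give $\alpha_i(t_1)>0$.

**3) The target cannot approach an edge.** Suppose $\langle\nu_i,p_i-y\rangle=r$ at $t_1$ for some $y\in C(t_1)$. An affine function has the same minimum on $K$ as on $C$, so we may take $y\in K(t_1)$.

The disc $y+rB$ lies in the polygon and touches the line of edge $i$. The contact point thus lies on that edge:

$$y+r\nu_i=(1-s)p_i+sp_{i+1}\quad\text{for some }s\in[0,1].$$

By (15), $D_i$ and $D_{i+1}$ are at most $(1+2\eta/3)r$. The last term of $b_i$ in (8) therefore vanishes for both agents. Hence $b_i$ and $b'_{i+1}$ are at least $w-2\mu=\varepsilon+\mu$.

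Keep $y$ and $s$ fixed, and consider

$$H(t)=\langle\nu_i,(1-s)p_i+sp_{i+1}-y\rangle+\varepsilon(t_1-t)-r(t).$$

For $t<t_1$, the set $K(t)$ has a point within $\varepsilon(t_1-t)$ of $y$, so (12) gives $H(t)>0=H(t_1)$. But $\dot\nu_i\perp\nu_i$ and $\dot r\le0$, so the left derivative of $H$ at $t_1$ is

$$(1-s)b_i+sb'_{i+1}-\varepsilon-\dot r\ge\mu>0.$$

This is impossible, so (12) is strict at $t_1$.

**4) The ring cannot go slack.** Suppose equality holds in (13) at $t_1$ for agent $i$. At that instant $p_i$ maximises, among the vertices, the strongly convex function

$$f(x)=\operatorname{dist}(x,C)+\|x-\bar p\|^2/(n^2r).$$

Its gradient at $p_i$ is $\nabla f=N_i+z$, where $z=2(p_i-\bar p)/(n^2r)$. By (15), $\|z\|\le\eta/(2n)\le\xi/4$. From $f(p_{i\pm1})\le f(p_i)$ and strong convexity,

$$\langle\nabla f,\psi_i\rangle\le-\frac{\ell_i}{n^2r}\le-\frac6{n^3},\qquad\langle\nabla f,\psi_{i-1}\rangle\ge0.$$

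Since $\|\nabla f\|\le2$, it follows that $\alpha_i\ge3/n^3$.

The quadratic term of $f(p_i)$ is at most $\eta^2r/16$. Therefore $D_i\ge\operatorname{dist}(p_i,C)\ge(1+5\eta/2)r$. Both saturations in (8) equal one, and so $b_i\le-w$.

Now consider

$$G(t)=\operatorname{dist}(p_i(t),C(t_1))-\varepsilon(t_1-t)+\frac{\|p_i-\bar p\|^2}{n^2r}-(1+3\eta)r.$$

By (13) and the speed bound on $C$, we have $G(t)<0=G(t_1)$ for $t<t_1$. But the left derivative of $G$ at $t_1$ is at most

$$\langle N_i,u_i\rangle+\varepsilon+2v\|z\|+2|\dot r|\le\Big(-w+\frac\mu2\Big)+\varepsilon+\frac\mu2+\mu=-\mu.$$

This is again impossible. Thus $t_1=\infty$, and (a) holds.

**5) Circumnavigation.** Let $t\ge T$, so that $r=d$. Condition (C1) follows from (15). The normal to $\Gamma$ at the point nearest to $p_i$ is $N_i$. By (14), $\langle u_i,\tau_i\rangle\ge a^--v\xi=\bar\sigma$, which gives (C3).

Each outward normal ray of $\Gamma$ crosses the ring exactly once. The nearest-point map from the ring to $\Gamma$ is therefore an order-preserving bijection, and it is nonexpansive. If $\lambda$ is the length of $\Gamma$, then $0\le P-\lambda\le6\pi\eta d$.

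Apply nonexpansiveness to the chain from $p_0$ to $p_i$ and to its complement. The image of the chain then has length within $P-\lambda$ of $X_{0,i}\lambda$. Let $\gamma(\varphi,t)$ be the image of $p_0$. By Lemma 2,

$$\|p_i-\gamma(\varphi+i/n,t)\|\le3\eta d+6\pi\eta d+\frac\eta4(L+2\pi d)\le\eta(L+24d).$$

This is (C2).

**6) Laps.** Choose the headings continuously in time, and define the mean headings

$$\vartheta_j=\frac1P\sum_{i=j}^{j+n-1}\ell_i\theta_i.$$

Since $\theta_{i+n}=\theta_i+2\pi$, we have $\vartheta_{j+1}-\vartheta_j=2\pi\ell_j/P$. Equation (1) and summation by parts give

$$P\dot\vartheta_j=2\pi a_j+\sum_{i=j}^{j+n-1}e_{i+1}(\theta_i-\vartheta_j)+\sum_{i=1}^n\big[b_i(1-\cos\alpha_i)-a_i(\alpha_i-\sin\alpha_i)\big].\tag{16}$$

The last sum has absolute value at most $v\sum_i\alpha_i^2/2\le\pi\mu$.

For the first sum we use the inequality

$$x\ge\frac\pi2-\frac\pi2\cos x-\sin x,\qquad0\le x\le2\pi.$$

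To check it, note that the difference of the two sides vanishes at $0$ and $\pi$. Its derivative is $2\cos\frac x2\,(\cos\frac x2-\frac\pi2\sin\frac x2)$, which is first positive, then negative up to $\pi$, and then positive.

Apply the inequality to $x=\theta_i-\theta_j$ and to $x=2\pi-(\theta_i-\theta_j)$, and average with weights $\ell_i/P$. The trigonometric terms cancel because $\sum_i\ell_i\psi_i=0$. Hence $\pi/2\le\vartheta_j-\theta_j\le3\pi/2$, and

$$\sum_{i=j}^{j+n-1}\alpha_{i+1}|\theta_i-\vartheta_j|\le\int_{\theta_j}^{\theta_j+2\pi}|\theta-\vartheta_j|\,d\theta+\pi\xi\le\frac{5\pi^2}4+\pi\xi.$$

Let $j$ minimise the $n$-periodic sequence $\vartheta_j-2\pi j/n$. Then $\ell_{j-1}\le P/n\le\ell_j$, so $a_j=a^+$. Using $|e_i|\le W\alpha_i$ in (16), we obtain

$$P\dot\vartheta_j\ge2\pi\Big(a^+-\frac{5\pi}8W-\mu\Big)\ge2\pi\omega.$$

After time $T$, the minimum of the sequence therefore grows at rate at least $2\pi\omega/(L+7d)$. Every $\theta_i$ stays within a bounded distance of this minimum. Finally, (12) shows that $p_i-y$ makes an acute angle with $\nu_i$ for every $y\in C(t)$. This proves (c). $\blacksquare$

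**Remark 2.** The proof applies to every initial convex ring that satisfies (9) and (11)–(13), and these conditions are open. The measurements enter only in Parts 3 and 4, each time with a margin. The theorem therefore remains true if each $D_i$ carries an error that is continuous in time and at most $\eta d/3$ in size.

For the boundary mission we keep (7) and replace (8) by

$$b_i=w-2w\,S\Big(\frac12+\frac{D_i}{2h}\Big),\qquad h=\frac{\rho}{n^3}.\tag{17}$$

**Theorem 2** (Boundary mission). *Let $v>v^*$, $\delta>0$ and $0<\eta\le\min\{\xi^2/36,\delta/L\}$. There is $n_0$, independent of the target, with the following property. If $n\ge n_0$ agents start on $\Gamma(0)$, in counterclockwise order and equally spaced in arclength, then (7) and (17) give $\|u_i\|\le v$ and (C1)–(C3) for all $t\ge0$.*

*Proof.* Take $\rho$ as the unit of length, and let the constants in $O(\cdot)$ depend only on $L$. Then $|\kappa|\le1$, and the length $\lambda$ of $\Gamma(t)$ lies in $[2\pi,L]$. Where $|D|\le1/2$, the function $D(\cdot,t)$ is $C^2$ with $\|\nabla^2D\|\le2$, and $\nabla D$ is the outward normal at the nearest point. This bound and the continuity of $D$ make $\nabla D$ jointly continuous there.

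Let $[0,t_1)$ be the maximal interval on which (9) holds together with

$$|D_i|<h,\qquad\pi<P<2L,\qquad\|\nu_i-\nabla D(p_i,t)\|<1/2.\tag{18}$$

For large $n$ these hold at $t=0$. Indeed, each chord is then $1+O(n^{-2})$ times its arc, and (9) holds whenever $\max_i\ell_i<(1+\eta)\min_i\ell_i$.

**1) Geometry of the ring.** By Lemma 2, $1/n\le\ell_i\le3L/n$. Along an edge, $D$ has bounded second derivative, and $|D|\le n^{-3}$ at both ends. So $D=O(n^{-2})$ and $\langle\nabla D,\psi_i\rangle=O(n^{-1})$ on the whole edge. With (18) this gives $\|\nabla D-\nu_i\|=O(n^{-1})$ there. In particular, $|\alpha_i|=O(n^{-1})$.

As a point runs along the ring at unit speed, its nearest point on $\Gamma(t)$ moves counterclockwise at speed

$$\frac{\langle\nu_i,\nabla D\rangle}{1+\kappa D}=1+O(n^{-2}).$$

The number of circuits it makes is the winding number of $\nabla D$ along the ring. This integer is continuous in $t$, so it equals one. The nearest points $q_i$ of the agents are therefore in cyclic order, separated by arcs of length $\ell_i(1+O(n^{-2}))$. It follows that $P=\lambda(1+O(n^{-2}))$.

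Replacing each $p_i$ by $q_i$ changes each edge direction by $O(nh)=O(n^{-2})$. Milnor's theorem then gives $\sum_i|\alpha_i|\le\Theta+O(n^{-1})$.

**2) Invariance.** Suppose $t_1<\infty$. The solution extends beyond $t_1$, and the estimates above hold at $t_1$. For large $n$ they keep the last two conditions of (18) strict, and Lemma 2 keeps (9) strict.

If $D_i(t_1)=\pm h$, then $b_i=\mp w$. The function $\pm D(p_i(t),t_1)-\varepsilon(t_1-t)$ is less than $h$ before $t_1$ and equals $h$ at $t_1$. Its derivative there is at most $-w+v\xi+\varepsilon<0$, a contradiction. Hence $t_1=\infty$.

**3) Circumnavigation.** For large $n$ we have $\ell_i\le\delta$ and $\langle u_i,\tau_i\rangle\ge a^--v\xi=\bar\sigma$. By Lemma 2, the error in (C2) is at most $\eta L/4+O(n^{-2})\le\delta$. The speed bound holds because $|b_i|\le w$. $\blacksquare$

We now show that no lower speed suffices.

**Theorem 3** (Necessity). *Let $v<v^*$. For either mission there are parameters ($L,d$ or $L,\rho$), a time-periodic admissible target with smooth boundary, and $\delta>0$, such that no trajectories satisfying (4) achieve $\delta$-circumnavigation, for any $n$. If $\Theta=2\pi$, the target is convex.*

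*Proof.* Since $\bar\sigma+\Lambda\varepsilon=\max\{\sigma+\Lambda\varepsilon,\Lambda\varepsilon/2\}$, we can fix $\Lambda'\in(0,\Lambda)$ with

$$v^2<\varepsilon^2+\big(\max\{\sigma+\Lambda'\varepsilon,\ \Lambda'\varepsilon/2\}\big)^2.\tag{19}$$

We build a curve on which Lemma 1 is nearly tight, deform it, and then let $\delta$ tend to zero.

**1) The curve.** Choose $\beta\in(0,\pi/2)$ with $F(\beta)>\Lambda'$, and take an isosceles triangle with base angles $\beta$. Its base is the fraction $\cos\beta/(1+\cos\beta)$ of its perimeter, and its exterior angle at the apex is $2\beta$. Cut the two legs just above the base. This gives an arc $A_1$ containing the base and both of its corners, and an arc $A_2$ containing the apex.

If $\Theta=2\pi$, approximate the triangle by a smooth curve of positive curvature. If $\Theta>2\pi$, round the corners and insert in the base a small smooth ripple whose total absolute curvature is slightly less than $\Theta-2\pi$. Total curvature is invariant under scaling, so the ripple can be made as short as we wish.

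In both cases, $\int_{A_1}|\kappa|$ and $\int_{A_2}|\kappa|$ can be made arbitrarily close to $\Theta-2\beta$ and $2\beta$. At the same time, the length fraction $X$ of $A_1$ is arbitrarily close to $\cos\beta/(1+\cos\beta)$. We obtain a smooth Jordan curve $\Gamma_0$ with

$$(1-X)\int_{A_1}|\kappa|+X\int_{A_2}|\kappa|>\Lambda'.$$

It has $\kappa>0$ in the first case, and $\int|\kappa|<\Theta$ in the second.

**2) The motion.** Choose a smooth function $V$ on $\Gamma_0$ with $|V|\le\varepsilon$ and with $V=\varepsilon$ at both cut points. Take it so close in $L^1$ to $\varepsilon\operatorname{sgn}\kappa$ on $A_1$, and to $-\varepsilon\operatorname{sgn}\kappa$ on $A_2$, that

$$J:=(1-X)\int_{A_1}\kappa V-X\int_{A_2}\kappa V>\Lambda'\varepsilon.$$

With $N$ the outward normal, set

$$\Gamma(t)=\{x+tV(x)N(x):x\in\Gamma_0\},\qquad0\le t\le t_0.$$

Then reverse the motion and repeat it with period $2t_0$.

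For small $t_0$ these are smooth Jordan curves with bounded length, reach bounded below, and $\int|\kappa|\le\Theta$. Their points move with speed at most $\varepsilon$, so they are admissible for the boundary mission.

If $\Theta=2\pi$, they also have positive curvature. Take $d$ below their smallest radius of curvature. Subtracting $d$ from the support functions gives smooth convex sets $K(t)$ with $\Gamma(t)=\partial(K(t)+dB)$ and Hausdorff speed at most $\varepsilon$. These are admissible for the hull mission.

Choose $\gamma$ smooth on $\mathbb R/\mathbb Z\times[0,t_0]$, with $A_1=\gamma([0,X],0)$. Let $U(s,t)$ and $V(s,t)$ be the tangential and normal components of $\partial_t\gamma$, and let $\lambda(t)=\|\partial_s\gamma\|$. Differentiation gives $\dot\lambda=\partial_sU+\lambda\kappa V$. Integrating this at $t=0$ over $[0,X]$ and over $[0,1]$ yields

$$U(0,0)-U(X,0)=J.\tag{20}$$

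**3) The limit.** Suppose that there are successful teams for a sequence $\delta_k\to0$. By periodicity we may assume that (C1)–(C3) hold on $[0,t_0]$. Conditions (C1) and (C2) force the team sizes $n_k$ to tend to infinity. We can therefore pick agents $i_k,j_k$ with

$$\varphi_k(0)+i_k/n_k\to0\pmod 1,\qquad(j_k-i_k)/n_k\to X.$$

By the Arzelà–Ascoli theorem, along a subsequence their trajectories converge uniformly to $v$-Lipschitz paths on $\Gamma(t)$. By (C2) these paths have the form

$$q_1(t)=\gamma(s(t),t),\qquad q_2(t)=\gamma(s(t)+X,t),\qquad s(0)=0.$$

The function $s$ is Lipschitz, because $(s,t)\mapsto(\gamma(s,t),t)$ is a smooth embedding.

The velocities of the two agents converge weak-$*$ in $L^\infty$, and the tangents in (C3) converge uniformly. Hence the tangential speeds of $q_1$ and $q_2$,

$$\lambda\dot s+U(s,t)\qquad\text{and}\qquad\lambda\dot s+U(s+X,t),$$

are at least $\sigma$ for almost every $t$.

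Take a sequence of such times tending to $0$ along which these speeds converge, say to $z_1$ and $z_2$. Both normal speeds tend to $\varepsilon$. With (20) we obtain

$$z_1-z_2=J>\Lambda'\varepsilon,\qquad z_2\ge\sigma,\qquad\varepsilon^2+\max\{z_1^2,z_2^2\}\le v^2.$$

The first two relations give $\max\{|z_1|,|z_2|\}\ge\max\{\sigma+\Lambda'\varepsilon,\Lambda'\varepsilon/2\}$. The third then contradicts (19). $\blacksquare$

Theorems 1 to 3 show that (5) solves Problem 1 for both missions.

**Remark 3.** Theorem 3 concerns all trajectories, so it covers centralised planners who know the target's future. Moreover, $\Lambda(\Theta)\to\infty$ as $\Theta\to\infty$. No fixed speed ratio therefore suffices to follow all smooth boundaries, although one ratio suffices to follow all convex hulls.

## V. EXAMPLES

The values in this section are calculated from the formulas above, without simulation. The table lists $v^*/\varepsilon$.

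| Orbit | $\Lambda$ | No reversing ($\sigma=0$) | Reversing allowed ($\sigma=-\infty$) |
|---|---|---|---|
| Hull, or convex boundary | $3.496$ | $3.636$ | $2.014$ |
| Boundary, $\Theta=3\pi$ | $2\pi$ | $6.362$ | $3.297$ |
| Boundary, $\Theta=4\pi$ | $3\pi$ | $9.478$ | $4.817$ |

The circle model understates the required speed. Consider a known circle with $\|\dot c\|+|\dot r|\le\varepsilon$. A regular polygon on it that rotates at angular speed $\|\dot c\|/r$ never reverses, and its agents move at speed at most $2\varepsilon$.

A nearly worst target is an equilateral triangle with rounded corners, two of which advance at speed $\varepsilon$ while the third retreats. Here $X\approx1/3$, and

$$\frac J\varepsilon\approx\frac23\cdot\frac{4\pi}3+\frac13\cdot\frac{2\pi}3=\frac{10\pi}9 .$$

Such targets already require $v\ge3.631\,\varepsilon$ when $\sigma=0$.

The sufficient team size (10) has not been optimised. For a fixed $\eta$ it is linear in $L/d$, but the constant is large. For $v=5\varepsilon$ and $\sigma=0$ one may take $\mu=0.06\,\varepsilon$ and $\eta=4\cdot10^{-6}$, so that (10) asks for millions of agents. The theorems settle the required speed, but they do not give a practical team size.

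## VI. CONCLUSIONS

We determined the critical speed for a dense, evenly spaced ring of single-integrator agents to follow a dynamic planar shape. For the convex hull of a compact target with bounded hull perimeter, it is about $3.636$ times the target's speed when the agents never reverse. For a smooth boundary it is an explicit function of the bound on total absolute curvature. In both cases, a large and suitably deployed team succeeds at every higher speed using one range measurement and two neighbours per agent.

Several questions remain open. The case $v=v^*$ is undecided, as are the thresholds for a fixed small team and for vehicles with bounded acceleration. The lap count is proved only for the hull mission. If reversing is allowed but infinitely many laps are still required there, Theorems 1(c) and 3 place the critical ratio between $2.013$ and $\sqrt{1+(5\pi/8)^2}<2.204$. We do not know its exact value.
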